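# The Optimal Order of the Error Constant of an Inertial Viscosity Method for Affine Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Xu, Yao and Jiang added inertia and a self-adaptive step size to a viscosity method for the split feasibility problem and reported faster convergence. We determine how much any step-size rule can gain on affine problems with condition number $\kappa\ge10$. The fixed-point mapping is the identity, and the viscosity weights satisfy $\alpha_n\to0$ and $\alpha_{n+1}/\alpha_n\to1$. We measure the error asymptotically, in units of the viscosity perturbation. In these units the self-adaptive rule has worst-case error at least $\kappa^2/2$, while the optimum over all nonnegative step sizes lies between $\kappa/6$ and $7\kappa$. The lower bound holds on one infinite-dimensional problem for all rules at once, and its order persists when the safeguard on the inertia is removed. The upper bound is attained, in exact arithmetic, by Chebyshev steps in their numerically unstable increasing order. It rests on a cancellation identity for sums of exponentially large products.

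**Keywords:** split feasibility problem; viscosity method; inertial method; lower bound; Chebyshev step size

**MSC:** 47H09; 47J25; 65F10

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [1] is to find $x\in C$ with $Ax\in Q$. Put
$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax.$$
Byrne's CQ algorithm [2] applies gradient projection to $f$ with steps in $(0,2/\|A\|^2)$. López et al. [3] replaced these by the self-adaptive steps
$$\tau_n=\frac{\rho_nf(w_n)}{\|\nabla f(w_n)\|^2},\qquad \rho_n\in(0,4),\tag{1}$$
where $w_n$ is the point at which the gradient is evaluated.

In 2019, Qin and Wang [4] combined the CQ step with a nonexpansive mapping $S$ and a contraction $g$, following Halpern [5] and Moudafi [6]. Kraikaew and Saejung [7] removed several of their parameter conditions. In 2022, Wang et al. [8] allowed $S$ to be quasi-nonexpansive and studied the scheme
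$$\begin{cases}w_n=q_n+\mu_n(q_n-q_{n-1}),\\ y_n=P_C\big((1-\delta_n)(w_n-\tau_n\nabla f(w_n))+\delta_nSw_n\big),\\ q_{n+1}=\alpha_ng(q_n)+\beta_nw_n+\gamma_ny_n.\end{cases}\tag{2}$$
They used the steps (1) and the inertia
$$\mu_n=\min\Big\{\mu,\frac{\epsilon_n}{\|q_n-q_{n-1}\|}\Big\},\qquad \mu\ge0,\quad 0<\epsilon_n=o(\alpha_n).\tag{3}$$

Their experiments suggest that these two changes speed up the method. In their Table 1, however, where $\alpha_n=1/(10n)$, the error is about $0.949/n$ from $n=500$ onward. It is thus a constant multiple of $\alpha_n$. We ask how small the choice of steps and inertia can make this constant.

We answer the question for affine problems with $S=I$, condition number $\kappa\ge10$ and slowly varying $\alpha_n$. Section 2 gives the precise definitions.

- With the inertia (3), no nonnegative steps give a worst-case constant below $\kappa/6$. If $\epsilon_n$ is any positive sequence, the bound $\kappa/20-2$ still holds (Theorem 1).
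- With the inertia (3), an explicit periodic rule gives a constant of at most $7\kappa$ (Theorem 2).
- If the effective steps are limited to $T\in[1,\kappa^2]$, the optimal constant under (3) has order $\kappa^2/\sqrt T$ (Corollary 1).
- The rule (1), like the classical steps, has worst-case constant at least $\kappa^2/2$ (Section 4).

Among earlier rate results, Barros et al. [9] treat Halpern iterations under Hölder error bounds. For a linear error bound, they show that the distance to the solution set is $O(\alpha_n)$. Bravo et al. [10] optimize the weights $\alpha_n$ for Lipschitz mappings. Neither work optimizes the gradient steps.

Chebyshev steps for linear equations are classical [11], and monotone orderings of them are known to amplify errors enormously. Lebedev and Finogenov [12] found stable orderings. For these, Agarwal et al. [13] bounded the effect of bounded perturbations on all iterates by $o(K^{1.73})$, where $K=\kappa^2$ is the condition number of the Hessian. The viscosity term is a nearly constant perturbation, and we show that for such a perturbation the increasing order gives $O(K^{1/2})$. No termwise estimate of the kind used in [13] can give this bound (Remark 2).

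Our lower bound uses the classical estimate for the growth of a polynomial outside an interval. Tsai et al. [14] used this type of estimate to bound the sum of the steps of gradient descent in terms of the largest step, and Theorem 1(iii) is an analogue of their bound. To cover arbitrary bounded inertia, we add a comparison argument of Sturm type. The usual lower bounds on iteration counts do not settle our question, since unrestricted first-order methods converge linearly on these problems.

## 2. Preliminaries

We assume throughout that $\kappa\ge10$, $a=\kappa^{-2}$, $\tau_n\ge0$, $\mu_n\ge0$, and:

(C$_1$) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\alpha_{n+1}/\alpha_n\to1$;

(C$_2$) $\beta_n\ge0$, $\gamma_n>0$, $\alpha_n+\beta_n+\gamma_n=1$ and $\delta_n\in[0,1)$.

These conditions hold for the parameters of all three experiments in [8]. The inertia is called *safeguarded* if $\mu_n\|q_n-q_{n-1}\|=o(\alpha_n)$, as it is under (3). We run (2) without a stopping test, and put $\tau_n=0$ in (1) when $\nabla f(w_n)=0$.

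**Definition 1.** An *affine instance with condition number $\kappa$* consists of data for (2) such that:

1. $C$ is a closed affine subspace with direction $V=C-C$, $Q=\{b\}$ and $S=I$;
2. $\|A\|\le1$, $\|Az\|\ge\|z\|/\kappa$ for $z\in V$, and $Ax^*=b$ for some $x^*\in C$;
3. $q_0,q_1\in C$, $g$ is a contraction with $g(C)\subset C$, and $v:=g(x^*)-x^*\ne0$.

The *error constant* of a run of (2) is
$$E=\limsup_{n\to\infty}\frac{\|q_n-x^*\|}{\alpha_n\|v\|}.$$

The operator $M=P_VA^*A|_V$ is self-adjoint with spectrum in $[a,1]$. All iterates lie in $C$, and (2) becomes
$$q_{n+1}-x^*=\alpha_n(g(q_n)-x^*)+(1-\alpha_n)(I-t_nM)(w_n-x^*),\tag{4}$$
where
$$t_n=\frac{\gamma_n(1-\delta_n)}{1-\alpha_n}\,\tau_n$$
is the *effective step*. By (C$_2$), choosing $\tau_n$ is equivalent to choosing $t_n$, and $t_n\le\tau_n$.

Write $(x;\omega)_k=\prod_{l=0}^{k-1}(1-x\omega^l)$.

**Lemma 1** ($q$-Chu–Vandermonde sum, [15, (1.5.3)])**.** *If $x,\omega\ne0$ and $(c;\omega)_n(\omega;\omega)_n\neq0$, then*
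$$\sum_{k=0}^n\frac{(\omega^{-n};\omega)_k(x;\omega)_k}{(c;\omega)_k(\omega;\omega)_k}\,\omega^k=\frac{(c/x;\omega)_n}{(c;\omega)_n}\,x^n.$$

Let $\nu$ be the arcsine probability measure on $[a,1]$, and put
$$G(s)=2\sqrt{\frac{a+s}{1-a}}.$$
The next two lemmas are standard.

**Lemma 2.** *If $P$ is a polynomial of degree at most $n$ and $s>0$, then $|P(-s)|\le\sqrt{2n+1}\,e^{nG(s)}\|P\|_{L^2(\nu)}$.*

**Proof.** Let $\ell(m)=(1+a-2m)/(1-a)$, and let $T_k$ be the Chebyshev polynomials. The functions $1$ and $\sqrt2\,T_k\circ\ell$, $k\ge1$, are orthonormal in $L^2(\nu)$. We have $\ell(-s)=\cosh u$, where $u=2\operatorname{arsinh}(G(s)/2)\le G(s)$. Hence $T_k(\ell(-s))=\cosh ku\le e^{nG(s)}$ for $k\le n$. Expand $P$ and apply the Cauchy–Schwarz inequality. □

**Lemma 3.** *Let $\{L_n\}$ be an $N$-periodic sequence of bounded operators with $\|L_N\cdots L_1\|<1$. If $d_{n+1}=L_nd_n+\xi_n$, where $\|\xi_n\|\le\iota_n(1+\|d_n\|)$ and $\iota_n\to0$, then $d_n\to0$.*

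**Proof.** There are $D\geq1$ and $\vartheta\in(0,1)$ such that $\|L_{n+j-1}\cdots L_n\|\le D\vartheta^j$ for all $n,j$. The norms $|z|_n=\sup_{j\ge0}\vartheta^{-j}\|L_{n+j-1}\cdots L_nz\|$ satisfy $\|z\|\le|z|_n\le D\|z\|$ and $|L_nz|_{n+1}\le\vartheta|z|_n$. Therefore
$$|d_{n+1}|_{n+1}\le(\vartheta+D\iota_n)|d_n|_n+D\iota_n,$$
which gives $d_n\to0$. □

## 3. Main Results

The instance in the first theorem depends only on $\kappa$. The theorem therefore covers every self-adaptive rule, even one that knows the instance in advance.

**Theorem 1.** *There is an affine instance with condition number $\kappa$, with $C=H_1$ and $g$ constant, that has the following property. Let $\{\tau_n\}$ be any nonnegative sequence. Let $\{\mu_n\}$ be any bounded sequence that is either positive for all $n$ or identically zero. Then:*

(i) *$E\ge\kappa/20-2$.*

(ii) *If the inertia is safeguarded, then $E\ge\kappa/6$.*

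(iii) *If the inertia is safeguarded and $t_n\le T\le\kappa^2$ for all large $n$, where $T>0$, then $E\ge\kappa^2/(3\sqrt T)$.*

**Proof.** Take $H_1=H_2=C=\mathbb R\oplus L^2(\nu)\oplus L^2(\nu)$ and $Q=\{0\}$. With $m$ denoting the variable on $[a,1]$, put
$$A(x,f_1,f_2)=(x/\kappa,\sqrt m\,f_1,\sqrt m\,f_2),\qquad g\equiv(1,0,0),$$
$$q_0=(0,0,1),\qquad q_1=(0,1,0).$$
Then $x^*=0$ and $\|v\|=1$. We may assume $E<\infty$. We will bound the growth of a scalar recurrence from above using the two $L^2$ components, and from below using the first component.

*Step 1: an upper bound on growth.* By (4), the two $L^2$ components of $q_n$ are polynomials $P_n^{(1)},P_n^{(2)}$ in $m$ of degree at most $n$. They are bounded in $L^2(\nu)$. For $s>0$, their values at $m=-s$ solve
$$Y_{n+1}=(1-\alpha_n)(1+st_n)\big(Y_n+\mu_n(Y_n-Y_{n-1})\big),\tag{5}$$
with $(Y_0,Y_1)=(0,1)$ and $(1,0)$, respectively.

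Let $\{Y_n\}$ be any solution of (5) started at an index $n_0$. If all $\mu_n$ are positive, each map $(Y_{n-1},Y_n)\mapsto(Y_n,Y_{n+1})$ is invertible, so $Y_n$ is a fixed linear combination of $P_n^{(1)}(-s)$ and $P_n^{(2)}(-s)$. If all $\mu_n$ vanish, then for $n\ge n_0$ it is a fixed multiple of $P_n^{(1)}(-s)>0$. In both cases, Lemma 2 gives
$$\limsup_{n\to\infty}\frac1n\log|Y_n|\le G(s).\tag{6}$$

*Step 2: the first component.* Let $\alpha_n\zeta_n$ and $\alpha_n\eta_n$ be the first components of $q_n$ and $w_n$. Then $\limsup|\zeta_n|\le E$. From (4), (C$_1$) and the boundedness of $\{\mu_n\}$, we obtain
$$\begin{aligned}\eta_n&=\zeta_n+\mu_n(\zeta_n-\zeta_{n-1})+o(1),\\ (1-at_n)\eta_n&=\frac{\zeta_{n+1}\alpha_{n+1}/\alpha_n-1}{1-\alpha_n}=\zeta_{n+1}-1+o(1).\end{aligned}\tag{7}$$
Fix $B>E+1$ and put $X_n=3B-\zeta_n$. For large $n$,
$$2B+1<X_n<4B-1,\qquad |(1-at_n)\eta_n|\le B.\tag{8}$$

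*Step 3: a lower bound on growth.* Fix $s\ge3a$ and $\iota\in(0,1/10)$. For a large $n_0$, start (5) with $Y_{n_0-1}=1$ and $Y_{n_0}=2$. The ratios $R_n=Y_n/Y_{n-1}$ satisfy
$$R_{n+1}=(1-\alpha_n)(1+st_n)\big(1+\mu_n(1-1/R_n)\big).\tag{9}$$
We claim that, for all $n\ge n_0$,
$$R_n\ge\frac{X_n+9/10}{X_{n-1}}\tag{10}$$
and
$$R_{n+1}\ge(1-\iota)(1+st_n).\tag{11}$$

Put $\bar\mu=\sup\mu_n$, $L=\lceil3B\rceil$ and $\psi(R)=(1-\alpha)(1-\bar\mu(1/R-1))$. Choose $\alpha>0$ so small that the iterates $\psi^j(1)$, $1\le j\le L$, lie in $[1-\iota,1]$. This is possible by continuity, since $\psi(1)=1$ when $\alpha=0$. Take $n_0$ so large that $\alpha_n\le\alpha$ for $n\ge n_0$ and (8) holds for $n\ge n_0-1$.

By (8), inequality (10) holds at $n_0$. Suppose it holds at $n_0,\dots,n$.

We first prove (11) at $n$. Among any $L$ consecutive indices $k\ge n_0$, one satisfies $X_k+9/10\ge X_{k-1}$, since otherwise $X_k$ would fall by more than $2B$. Together with $R_{n_0}=2$ and (10), this gives an index $k$ with $\max\{n_0,n-L+1\}\le k\le n$ and $R_k\ge1$. Applying (9) successively from $k$, we get
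$$R_{l+1}\ge(1+st_l)\,\psi^{\,l+1-k}(1),\qquad k\le l\le n.$$
The case $l=n$ proves (11).

We next prove (10) at $n+1$. If $at_n\ge1/2$, then (11) gives $R_{n+1}\ge\frac9{10}\cdot\frac52>2$, which suffices by (8).

If $at_n<1/2$, then $|\eta_n|\le2B$ by (8). Hence $\widehat X_n:=3B-\eta_n\ge B$ and $a\eta_n\le s\widehat X_n$. The second line of (7) gives
$$X_{n+1}+1=\widehat X_n+at_n\eta_n+o(1)\le(1+st_n)\widehat X_n+o(1).$$
On the other hand, (10) gives $1/R_n\le X_{n-1}/X_n$. By (9), the first line of (7), and the bound $t_n<1/(2a)$,
$$X_nR_{n+1}\ge(1-\alpha_n)(1+st_n)\big(X_n+\mu_n(X_n-X_{n-1})\big)=(1+st_n)\widehat X_n+o(1).$$
These $o(1)$ terms do not depend on $n_0$. Thus, if $n_0$ is large enough, $X_nR_{n+1}\ge X_{n+1}+9/10$. This completes the induction.

*Step 4: proof of (i).* Multiplying the inequalities (10) and using (8), we find
$$Y_n\ge\Big(1+\frac9{40B}\Big)^{n-n_0}.$$
Take $s=3a$, so that $G(s)=4/\sqrt{\kappa^2-1}$. By (6) and $\log(1+1/x)\ge1/(x+1)$,
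$$\frac{40B}9+1\ge\frac{\sqrt{\kappa^2-1}}4\ge\frac{0.99\kappa}4.$$
Letting $B\downarrow E+1$ proves (i).

*Step 5: proof of (ii) and (iii).* By (6) and (11), with $\iota\downarrow0$,
$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\log(1+st_k)\le G(s)\qquad(s\ge3a).\tag{12}$$
The safeguard gives $\eta_n=\zeta_n+o(1)$, so (7) becomes
$$at_n\eta_n=1+\eta_n-\eta_{n+1}+o(1).$$
The Cesàro means of $at_n\eta_n$ therefore tend to $1$.

Fix $B_1>E$. For large $n$, we have $at_n\eta_n\le\min\{aB_1t_n,\,2B_1+1\}$. Consequently,
$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\min\{t_k,U\}\ge\frac1{aB_1}$$
holds for $U=(2B_1+1)/(aB_1)$. Under the hypothesis of (iii), it also holds for $U=T$. By concavity, $\log(1+st)\ge\min\{t,U\}\log(1+sU)/U$. Thus (12) gives, in either case,
$$\frac{\log(1+sU)}{aB_1U}\le G(s)\qquad(s\ge3a).\tag{13}$$

For (ii), take $U=(2B_1+1)/(aB_1)$ and $s=3a$. Then $sU\ge6$, and (13) gives
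$$2B_1+1\ge\frac{\log7}4\sqrt{\kappa^2-1}\ge0.48\kappa.$$
Since $\kappa\ge10$, it follows that $B_1\ge0.19\kappa>\kappa/6$.

For (iii), take $U=T$ and $s=3/T\ge3a$. Then $G(s)\le4/\sqrt{0.99\,T}$, and (13) gives
$$B_1\ge\frac{\sqrt{0.99}\,\log4}{4}\cdot\frac{\kappa^2}{\sqrt T}>\frac{\kappa^2}{3\sqrt T}.$$
Let $B_1\downarrow E$ in both estimates. □

We now show that these orders are attained. For an integer $N\ge1$, put $h=\pi/(2N)$ and $r_j=\sin^2(jh)$, and define
$$\Pi_k(m)=\prod_{j=1}^k\Big(1-\frac m{r_j}\Big)\quad(0\le k\le N),\qquad F(m)=\sum_{k=0}^{N-1}\Pi_k(m).$$
The terms of $F$ can be exponentially large in $N$ (Example 3). The next lemma shows that they cancel almost completely.

**Lemma 4.** *For $1\le j\le N$,*
$$F(r_j)=(-1)^{j-1}\frac{\sin(j^2h)}{\sin(jh)}.\tag{14}$$
*Moreover, $|F(m)|\le\sqrt{7/3}\,N$ for $0\le m\le1$.*

**Proof.** We have $m\Pi_k=r_{k+1}(\Pi_k-\Pi_{k+1})$, $r_0=0$ and $r_{k+1}-r_k=\sin h\,\sin((2k+1)h)$. Summation by parts gives
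$$mF(m)=\sin h\sum_{k=0}^{N-1}\Pi_k(m)\sin((2k+1)h)-\Pi_N(m).\tag{15}$$

Let $\omega=e^{2ih}$. For $1\le l\le N$,
$$1-\frac{r_j}{r_l}=\frac{\sin((l-j)h)\sin((l+j)h)}{\sin^2(lh)}=\frac{(1-\omega^{l-j})(1-\omega^{l+j})}{(1-\omega^l)^2}.$$
Hence $\Pi_k(r_j)=0$ for $k\ge j$, and
$$\Pi_k(r_j)=\frac{(\omega^{1-j};\omega)_k(\omega^{1+j};\omega)_k}{(\omega;\omega)_k^2}\qquad(k<j).$$
Apply Lemma 1 with $n=j-1$, $x=\omega^{j+1}$ and $c=\omega$. Since
$$(\omega^{-j};\omega)_{j-1}=(-1)^{j-1}\omega^{1-j(j+1)/2}\prod_{l=2}^j(1-\omega^l),$$
we obtain
$$\sum_{k=0}^{N-1}\Pi_k(r_j)\omega^k=(-1)^{j-1}\omega^{j(j-1)/2}\frac{1-\omega^j}{1-\omega}=(-1)^{j-1}e^{i(j^2-1)h}\frac{\sin(jh)}{\sin h}.$$
Multiply by $e^{ih}$, take imaginary parts and substitute in (15). This proves (14).

Next write $F(\sin^2(\phi/2))=\sum_{|l|<N}c_le^{il\phi}$. By the Cauchy–Schwarz inequality and the discrete Parseval identity at the $2N$ points $\phi=2jh$,
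$$\max_{[0,1]}F^2\le2N\sum_{|l|<N}|c_l|^2=\sum_{j=0}^{2N-1}F(\sin^2(jh))^2.$$
Using $F(0)=N$, (14) and the symmetry $j\mapsto2N-j$, we bound the last sum by
$$N^2+\sum_{j=1}^{2N-1}\frac1{\sin^2(jh)}=N^2+\frac{4N^2-1}3<\frac73N^2.\qquad\square$$

**Theorem 2.** *Let $N$ be an integer with $1\le N\le\kappa$. Choose $\tau_n$ so that*
$$t_{lN+k+1}=\frac1{\cos^2(k\pi/(2N))},\qquad l\ge0,\quad 0\le k<N.\tag{16}$$
*Then $1\le t_n\le N^2$, and the following hold on every affine instance with condition number $\kappa$.*

(i) *If the inertia is safeguarded, then $E\le6\kappa^2/N$.*

(ii) *If $\alpha_n=1/(n+1)$, $\mu_n=0$ and $g$ is constant, then for every $n\ge1$,*
$$\|q_n-x^*\|\le\frac1n\Big(\|q_1-x^*\|+\frac{6\kappa^2}N\|v\|\Big).$$

**Proof.** Each cycle uses the steps $1/r_N,\dots,1/r_1$ in this order. They increase from $1$ to $1/\sin^2h\le N^2$.

*Step 1: contraction over a cycle.* For $0<\theta\le\pi/2$,
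$$\Pi_N(\sin^2\theta)=\frac{\sin(2N\theta)\cos\theta}{2N\sin\theta}.$$
Indeed, both sides are polynomials of degree $N$ in $\sin^2\theta$, with the same zeros and with value $1$ at the origin.

If $\sin^2\theta\ge a$, put $y=2N\theta\ge2N/\kappa$. Then
$$|\Pi_N(\sin^2\theta)|\le\frac{|\sin y|}y\le\Big(1+\frac{y^2}3\Big)^{-1/2}.$$
The last inequality follows from the Laurent series of $1/\sin^2y$ for $y<\pi$, and is immediate for $y\ge\pi$. By convexity, $(1+4x/3)^{-1/2}\le1-x/3$ on $[0,1]$. Taking $x=N^2/\kappa^2$, we get
$$\max_{[a,1]}|\Pi_N|\le1-\frac{N^2}{3\kappa^2}.\tag{17}$$

*Step 2: the response to a constant perturbation.* Fix $m\in[a,1]$, and define
$$p_1(m)=0,\qquad p_{n+1}(m)=(1-t_nm)p_n(m)+1.$$
Over one cycle, $p_{(l+1)N+1}=\Pi_Np_{lN+1}+F$. Lemma 4 and (17) give
$$|p_{lN+1}|\le\sqrt{21}\,\kappa^2/N\qquad(l\ge0).$$

Within a cycle, the multipliers $1-t_nm$ decrease and are at most $1$. So they lie in $[-1,1]$ on an initial part of the cycle, and are less than $-1$ on the remaining part. On the initial part, $|p_{n+1}|\le|p_n|+1$. On the remaining part, $|p_n|\le|p_{n+1}|+1$. Estimating forward from the start of the cycle and backward from its end, we obtain
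$$|p_n(m)|\le\frac{\sqrt{21}\,\kappa^2}N+N\le\frac{6\kappa^2}N\qquad(n\ge1).\tag{18}$$

By the same division of the cycle, the moduli of its partial products first decrease and then increase to $|\Pi_N(m)|\le1$. Hence
$$\Big|\prod_{k<n}(1-t_km)\Big|\le1\qquad(n\ge1).\tag{19}$$

*Step 3: proof of (i).* Put $z_n=(q_n-x^*)/\alpha_n$. The safeguard gives $(w_n-x^*)/\alpha_n=z_n+o(1)$. Also $\|g(q_n)-g(x^*)\|\le\alpha_n\|z_n\|$. Since $\{t_n\}$ is bounded, (4) and (C$_1$) yield
$$z_{n+1}=(I-t_nM)z_n+v+\xi_n,\qquad\|\xi_n\|=o(1)(1+\|z_n\|).$$
The sequence $p_n(M)v$ solves this recurrence with $\xi_n=0$. By (18) and the spectral theorem, its norm is at most $6\kappa^2\|v\|/N$. By (17), Lemma 3 applies to $d_n=z_n-p_n(M)v$. Thus $d_n\to0$, which proves (i).

*Step 4: proof of (ii).* Here (4) reads
$$(n+1)(q_{n+1}-x^*)=(I-t_nM)\,n(q_n-x^*)+v.$$
Therefore
$$n(q_n-x^*)=\prod_{k<n}(I-t_kM)(q_1-x^*)+p_n(M)v.\tag{20}$$
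Now apply (18) and (19). □

**Corollary 1.** *Fix parameters satisfying (C$_1$) and (C$_2$), and use the inertia (3). Consider the infimum, over all nonnegative step-size rules, of the supremum of $E$ over affine instances with condition number $\kappa$.*

(i) *This number lies in $[\kappa/6,\,7\kappa]$.*

(ii) *If the rules must satisfy $t_n\le T$, where $1\le T\le\kappa^2$, it lies in $[\kappa^2/(3\sqrt T),\,12\kappa^2/\sqrt T]$.*

**Proof.** The sequence (3) is bounded, safeguarded, and either positive or identically zero. Apply Theorem 1, and apply Theorem 2 with $N=\lfloor\kappa\rfloor$ or $N=\lfloor\sqrt T\rfloor$. □

**Remark 1.** Theorem 2 also covers best approximation for consistent underdetermined systems. Let $C=H_1$, $g\equiv u$ and $q_0=q_1=u$. Suppose that $A$ has closed range and that the nonzero spectrum of $A^*A$ lies in $[a,1]$. The iterates stay in $u+\operatorname{ran}A^*$, which may then replace $C$. The point $x^*$ is the projection of $u$ onto $\{x:Ax=b\}$.

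**Remark 2.** Cancellation is necessary to reach the order $\kappa$. For a periodic sequence $t_n\ge0$, a termwise estimate bounds $|p_n|$ by
$$\Gamma=\sup_n\sum_{k=1}^n\max_{m\in[a,1]}\Big|\prod_{l=k}^{n-1}(1-t_lm)\Big|.$$
Suppose $\Gamma\le\kappa^2$. The last two terms of the sum give $t_n\le\Gamma$, and finiteness of $\Gamma$ forces the product over a period to be a strict contraction. Run the instance of Theorem 1 with $\alpha_n=1/(n+1)$ and $\mu_n=0$. Then (20) gives $E\le\Gamma$, while Theorem 1(iii) gives $E\ge\kappa^2/(3\sqrt\Gamma)$. Thus $\Gamma\ge\kappa^{4/3}/3$ for every periodic rule.

## 4. Examples

We first compare the rule (1) with the optimum. For this rule, with $e=w_n-x^*\ne0$,
$$t_n=\lambda_n\frac{\|Ae\|^2}{\|A^*Ae\|^2}\ge\lambda_n,\qquad\lambda_n=\frac{\gamma_n(1-\delta_n)\rho_n}{2(1-\alpha_n)}\in(0,2).$$
The usual computation gives
$$\|(I-t_nM)e\|^2\le\|e\|^2-(2-\lambda_n)t_n\|Ae\|^2\le\big(1-a\lambda_n(2-\lambda_n)\big)\|e\|^2.$$
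Suppose that $c=\liminf\lambda_n(2-\lambda_n)>0$ and that the inertia is safeguarded. By (4), the vectors $z_n=(q_n-x^*)/\alpha_n$ satisfy
$$\|z_{n+1}\|\le(1-ac/2+o(1))\|z_n\|+\|v\|+o(1).$$
Hence $E\le2\kappa^2/c$. The next two examples show that the order $\kappa^2$ is attained.

**Example 1.** Let $H_1=\mathbb R^2$, $H_2=\mathbb R$, $C=\mathbb R\times\{0\}$, $Q=\{0\}$ and $g\equiv(1,0)$. Put
$$A(x_1,x_2)=\sqrt a\,x_1+\sqrt{1-a}\,x_2.$$
Since $AA^*=1$, the rule (1) gives $\tau_n\le\rho_n/2<2$. The classical steps also satisfy $\tau_n<2$. With safeguarded inertia, if $E<\infty$, the first component $\alpha_n\zeta_n$ of $q_n$ satisfies
$$\zeta_{n+1}-\zeta_n=1-at_n\zeta_n+o(1)\ge1-2aE-o(1).$$
Since $\{\zeta_n\}$ is bounded, $E\ge\kappa^2/2$. This holds for all initial points in $C$ and all sequences $\rho_n\in(0,4)$.

**Example 2.** The same loss can occur without a constraint. Let $C=H_1=H_2=\mathbb R^2$, $A=\operatorname{diag}(1/\kappa,1)$, $Q=\{0\}$ and $g\equiv(1,0)$. Take $\alpha_n=1/(n+1)$, $\mu_n=0$ and constant $\lambda_n=\lambda\in(2a,2)$. Start from $q_1=(x,y)$, where
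$$x=\frac{\kappa^2}2,\qquad y^2=\frac{a(\lambda-2a)}{2-\lambda}\,x^2.$$
At every nonzero multiple of $(x,\pm y)$, the rule (1) gives $t_n=2$. Induction in (4) shows that $nq_n=(x,(-1)^{n-1}y)$. Again $E\ge\kappa^2/2$.

**Example 3.** For $N=3$, the steps (16) are $1,\frac43,4$, and $F(m)=3-\frac{28}3m+\frac{16}3m^2$. Its values at $\frac14,\frac34,1$ are $1,-1,-1$, as (14) predicts. For general $N$,
$$|\Pi_{\lfloor N/3\rfloor}(1)|=\prod_{j\le N/3}\cot^2(jh)\ge3^{\lfloor N/3\rfloor},$$
whereas $|F(1)|=|\sin(N\pi/2)|\le1$. Thus one isolated error can be amplified exponentially, although the total effect of the viscosity term stays small.

## 5. Conclusions

On affine problems with $S=I$ and slowly varying viscosity weights, the self-adaptive rule (1) with the inertia (3) does not improve the worst-case order $\kappa^2$ of the error constant. Step sizes alone can reduce this order to $\kappa$. No nonnegative steps can reduce it further, even with arbitrary bounded positive inertia.

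The optimal rule (16) needs bounds on the spectrum and is not numerically stable. Its guarantee is asymptotic for general parameters and holds at every iteration under the assumptions of Theorem 2(ii), in both cases in exact arithmetic. We have not determined the best numerical factors in Corollary 1, and we claim no upper bound for nonlinear constraints or for $S\ne I$.
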